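# The Exact Cost of Guaranteed Validity in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mechanisms for statistical queries whose confidence intervals are valid against every adaptive analyst, and are narrow when the analyst adapts rarely. The Guess and Check framework of Rogers et al. (2020) offers guarantees of this kind, but it was not known how well any mechanism can do. We give an asymptotically exact answer. For $k$ queries asked in a fixed number $r$ of unannounced rounds, and a small target width $\tau$, the optimal sample size is $(s_r+o(1))\ln k/(2\tau^2)$, where
$$s_1=4,\qquad s_{r+1}=\frac{s_r^2}{s_r-1}.$$
Guaranteed validity therefore costs a non-adaptive analyst four times the classical sample size. Since $s_r=r+\ln r+O(1)$, its relative cost vanishes as the number of rounds grows. We also characterize all achievable trade-offs between widths that grow from round to round. The lower bound applies to arbitrary mechanisms, even when $k$ is far smaller than the sample size. It is attained by a version of Guess and Check that recycles its holdout set.

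## 1 Introduction

If an analyst registers $k$ statistical queries in advance, then about $\ln k/(2\tau^2)$ samples suffice to answer all of them with confidence width $\tau$. If she can be trusted to work in $r$ announced rounds, sample splitting needs $r$ times as many. Often, however, queries arrive one at a time, and nobody can tell which earlier answers influenced them. Intervals that rely on the analyst's good behavior may then be wrong. Intervals calibrated to the worst analyst are wide for everybody.

Rogers et al. (2020) proposed to require *coverage* against every analyst, while letting the *widths* depend on the actual interaction. Their Guess and Check (GnC) mechanism forms a guess from one part of the data and releases it after checking it against a holdout. In their experiments it improves on worst-case bounds by orders of magnitude.

This raises three questions. How much must a well-behaved analyst pay for protection against an adversary? Is a holdout the right way to provide that protection? If so, how should the data be split? Rogers et al. leave the split as a hyperparameter. We answer all three questions for analysts with a bounded number of rounds.

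**Contributions.** Let $\tau_0=\sqrt{\ln k/(2n)}$, the leading-order width given by Hoeffding's inequality and a union bound. We ask when a mechanism with coverage against all analysts can give width $w_j\tau_0$ in the $j$-th round of an $r$-round analysis, for $w_1\le\dots\le w_r$. Asymptotically, this is possible exactly when there are numbers $1=h_0>h_1>\dots>h_r>0$ with
$$w_j^2\ \ge\ \frac1{h_{j-1}-h_j}+\frac1{h_j}\qquad(j=1,\dots,r).\tag{1}$$
One can read $h_j$ as the fraction of the data still held out in round $j$. For one round, the best width is $2\tau_0$ and the best split is even. For equal widths, (1) gives the constants $s_r$ of the abstract.

Our main result is that (1) is necessary (Section 2). We assume nothing about how the mechanism uses its data. The proof shows that any mechanism, after many queries, behaves as though it had split its information into a public part and a held-out part. The analyst can then either slip a wrong answer past the held-out part, or make the public part useless for later rounds.

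We then show that (1) is sufficient (Section 3), using an efficient mechanism that is never told where the rounds begin. After a failed check, it takes a new guess set out of the holdout. The obstacle is that the position of a failure can reveal $\ln k$ nats about the holdout, enough to change the leading constant. We design a check whose failure reveals only $\tilde O(\sqrt{\ln k})$ nats.

**Related Work.** The closest work besides Rogers et al. (2020) is the EffectiveRounds algorithm of Dwork et al. (2015a). It handles $r$ unannounced rounds with $O(r\log k/\tau^2)$ samples, moving to a fresh estimation set whenever a noisy comparison with a holdout detects overfitting. Our mechanism follows this pattern, as well as those of GnC and Thresholdout (Dwork et al., 2015b). Its new ingredients are the recycled holdout and the check that makes recycling safe.

Our analysis of the check uses approximate max-information (Dwork et al., 2015b). The device of following the transcript on which no check fails appears there and in Nakkiran and Błasiok (2018). Blum and Hardt (2015) use a running best score to limit leakage from a leaderboard. Mutreja and Shafer (2023) and Ngo and Kim (2026) study the related task of verifying a statistical query algorithm run by someone else.

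For fully adaptive analysts, Bassily et al. (2016) need $\tilde O(\sqrt k/\tau^2)$ samples. Gribelyuk et al. (2026) improve this to $\tilde O(\sqrt k/\tau+1/\tau^2)$, nearly matching the fingerprinting lower bounds developed by Hardt and Ullman (2014) and Steinke and Ullman (2015). Lyu and Talwar (2024) prove an $\tilde\Omega(\sqrt r/\tau^2)$ bound using $O(r)$ rounds and $r/\tau^2$ queries. Wang et al. (2016) prove minimax bounds in a Gaussian model. These lower bounds do not show that a non-adaptive analyst pays anything for being untrusted.

Our lower bound uses no fingerprinting codes or cryptography. It borrows the idea of regularizing a posterior by a weak Gaussian observation from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022).

### 1.1 Preliminaries

We use the model of Rogers et al. (2020). A mechanism $\mathcal M$ holds $X=(x_1,\dots,x_n)\sim\mathcal D^n$, where $\mathcal D$ is an unknown distribution on a universe $\mathcal X$. An analyst submits at most $k$ queries $\phi:\mathcal X\to[0,1]$, one at a time. We write $\phi(\mathcal D)$ and $\phi(X)$ for the population and empirical means.

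Each answer is a pair $(a,\tau)$, and is *correct* if $|a-\phi(\mathcal D)|\le\tau$. A refusal $\bot$ counts as a correct answer of infinite width.

**Definition 1.1 (Simultaneous coverage).** $\mathcal M$ has simultaneous coverage $1-\beta$ if, for every $\mathcal D$ and every analyst, all answers are correct with probability at least $1-\beta$.

An *$r$-round analyst* divides her queries into at most $r$ consecutive rounds. At the start of each round she fixes its length and all its queries, using her coins and the earlier answers. She still submits them one at a time, and does not announce the boundaries.

**Definition 1.2 (Certified widths).** $\mathcal M$ *certifies* $(\tau_1,\dots,\tau_r)$ at level $\beta$ if:

1. it has simultaneous coverage $1-\beta$; and
2. for every $\mathcal D$ and every $r$-round analyst, with probability at least $1-\beta$, all answers in each round $j$ have width at most $\tau_j$.

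Let $\mathcal W_r(h)$ be the set of $w\in(0,\infty)^r$ that satisfy (1) for some $h=h_0>h_1>\dots>h_r>0$, and let $\mathcal W_r=\mathcal W_r(1)$. Throughout, $L=\ln k$. Asymptotic notation refers to $k\to\infty$, with $r$, $w$ and the slack parameters fixed. Appendix A collects further preliminaries.

## 2 Limits on confidence intervals for arbitrary mechanisms

For a mechanism $\mathcal M$, let $\beta_{\rm err}$ be the supremum, over distributions and all analysts, of the probability of an incorrect answer. Let $\beta_{\rm wide}$ be the supremum, over distributions and $r$-round analysts, of the probability that an answer in some round $j$ is wider than $w_j\tau_0$. The following theorem is proved in Appendix B.1.

**Theorem 2.1.** *Fix $r\ge1$ and $w\in(0,\infty)^r\setminus\mathcal W_r$, and let $d=\lceil\ln k\rceil^{5\cdot4^r}$. If $n\ge d^4$ and $|\mathcal X|\ge2d$, then every mechanism satisfies*
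$$2\beta_{\rm err}+\beta_{\rm wide}\ge1-o(1),$$
*where the $o(1)$ term depends only on $k,r,w$. In particular, for fixed $\beta<1/3$ and large $k$, no mechanism certifies $(w_1\tau_0,\dots,w_r\tau_0)$ at level $\beta$. This holds even if every round is known to have $\lfloor k/r\rfloor$ queries.*

The hypotheses only require $n$ and $|\mathcal X|$ to be at least polylogarithmic in $k$. The theorem thus covers $k=\ln n$ as well as $k=n^{100}$.

Here is the idea. The hard instance amounts to estimating linear functionals of a vector $\theta\in\mathbb R^d$, which the mechanism knows with precision (inverse variance) $h$ per coordinate. The analyst begins with random queries. The mechanism has only polylogarithmically many nats to reveal, so some answer carries at most $k^{-1+o(1)}$ nats. That answer is essentially determined by the public transcript and the query, even on events of probability $k^{-1+\varepsilon}$.

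Suppose the transcript at that point determines $\theta$ with precision $g$. The analyst can tilt her next query toward the error of the public estimate, producing a bias of $w\tau_0$. The mechanism sees only part of the tilt. To it, the tilted query looks like a random query on an event of probability about
$$k^{-w^2g(1-g/h)}.$$
If $w^2<1/g+1/(h-g)$, the exponent is less than one in magnitude, and the mechanism does not react.

Otherwise $g$ is large. The analyst then uses the error of the public estimate to build a smaller instance of the same problem, in which the mechanism has precision only about $h-g$. Repeating this argument gives (1).

## 3 Guess and Check with a Recycled Holdout

Our mechanism runs in at most $r$ phases. Fix $w$ and $h_0,\dots,h_r$ satisfying (1), and put $n_j=\lfloor h_jn\rfloor$. In phase $j$, the holdout is $H_j=(x_1,\dots,x_{n_j})$ and the guess set is $X_j=(x_{n_j+1},\dots,x_{n_{j-1}})$. Every future guess set thus serves as part of the holdout until it is needed.

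As in GnC, guesses come from an arbitrary mechanism $\mathcal M_g$. In phase $j$ it may use $X_1,\dots,X_j$, the queries so far, and the positions of earlier failures. The *empirical guess* for $\phi$ is $\phi(X_j)$.

The check looks at the largest discrepancy $R$ seen so far in the phase, and fails with probability
$$p_{T,\sigma}(R)=\min\left\{1,\ k^{-2+2(R-T)_+/\sigma}\right\}.$$
This equals $k^{-2}$ for $R\le T$ and equals $1$ for $R\ge T+\sigma$.

> **Algorithm 1: Guess and Check with a recycled holdout**
>
> **Input:** data $X$, query bound $k$, numbers $w_j$ and $h_j$, slack $\varepsilon>0$, guess mechanism $\mathcal M_g$.
>
> Set $\sigma=\varepsilon\tau_0$ and $T_i=w_i\tau_0+\sigma$ for $i\le r$. Set $j\leftarrow1$ and $R\leftarrow0$. For each query $\phi$:
>
> 1. If $j>r$, output $\bot$ and go to the next query.
> 2. Obtain a guess $a$ from $\mathcal M_g$, and set $R\leftarrow\max\{R,|a-\phi(H_j)|\}$.
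> 3. With probability $p_{T_j,\sigma}(R)$, declare a failure: set $j\leftarrow j+1$ and $R\leftarrow0$, and return to step 1 with the same query.
> 4. Otherwise, output $(a,\,T_j+2\sigma)$.

The running maximum is what limits the leakage. A check on the current discrepancy alone can fail precisely at a query on which the holdout is atypical, thereby pointing that query out. In contrast, the whole path of the running maximum is tightly concentrated. The next lemma, proved in Appendix B.2, makes this precise.

**Lemma 3.1.** *Fix a finite sequence of queries and guesses $(\phi_t,a_t)$. Let $H\sim\mathcal D^N$ and $R_t=\max_{i\le t}|a_i-\phi_i(H)|$. Let $f$ be the first $t$ at which a fresh coin of bias $p_{T,\sigma}(R_t)$ comes up heads, with $f=\infty$ if none does. For every $\zeta>0$ there are a distribution $q$ and a set $\mathcal G$ such that*
$$\Pr[H\notin\mathcal G]\le4(\sigma/\zeta+1)e^{-2N\zeta^2},$$
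$$\Pr[f=t\mid H]\le k^{8\zeta/\sigma}q(t)\qquad\text{for all }H\in\mathcal G\text{ and all }t\le\infty.$$

For $N=\Theta(n)$, $\sigma=\varepsilon\tau_0$ and $\zeta=\sqrt{\ln L/N}$, this bounds the approximate max-information by $O(\sqrt{L\ln L})$. The generic bounds from description length and from differential privacy (Dwork et al., 2015b) both give order $L$ here. The lemma leads to the following guarantee, proved in Appendix B.3.

**Theorem 3.2.** *Fix $r$, $\varepsilon>0$, and $w\in\mathcal W_r$ with $w_1\le\dots\le w_r$. As $k,n\to\infty$, Algorithm 1 has simultaneous coverage $1-o(1)$ for every guess mechanism. With empirical guesses, it certifies the widths $(w_j+3\varepsilon)\tau_0$, $j=1,\dots,r$, at level $o(1)$.*

### 3.1 Evaluation of the bounds

Let $n^*(k,r,\tau,\beta)$ be the least sample size with which $(\tau,\dots,\tau)$ can be certified at level $\beta$ on every finite universe. Combining the two theorems gives the following (Appendix B.4).

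**Corollary 3.3.** *Fix $r\ge1$ and $\beta\in(0,1/3)$. If $k\to\infty$ and $\tau\le\lceil\ln k\rceil^{-10\cdot4^r}$, then*
$$n^*(k,r,\tau,\beta)=(s_r+o(1))\frac{\ln k}{2\tau^2},\qquad s_1=4,\quad s_{r+1}=\frac{s_r^2}{s_r-1}.$$
*Moreover, $s_r=r+\ln r+O(1)$ as $r\to\infty$.*

The table lists sample sizes in units of $\ln k/(2\tau^2)$.

| Rounds $r$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Sample splitting (trusted analyst, announced rounds) | 1 | 2 | 3 | 5 | 10 |
| Optimum with guaranteed validity (unannounced rounds) | 4 | 5.33 | 6.56 | 8.89 | 14.40 |

**A single round:** When $r=1$, a hard threshold suffices and the bound is explicit. For even $n$, split the data in half and stop at the first discrepancy above $T=\sqrt{2\ln(2k/\beta)/n}$. Until then, release empirical guesses with width
$$T+\sqrt{\ln(1/\beta)/n}=(2+o(1))\tau_0.$$
By Hoeffding's inequality, a non-adaptive analyst is stopped with probability at most $\beta$. For any analyst, the first incorrect guess along the failure-free transcript is independent of the holdout. It passes only if the holdout deviates by $\sqrt{\ln(1/\beta)/n}$ in a specified direction, which has probability at most $\beta$.

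**Discussion:** The lower bound allows announced rounds and the upper bound does not need them, so announcing rounds has no first-order value. The results have three limitations. They are minimax over workloads, and a particular workload may allow narrower intervals. The attacking analyst knows the mechanism and the distribution and is computationally unbounded, as Definition 1.1 permits. Finally, we have not optimized the polylogarithmic thresholds or the error terms, which converge slowly when $r$ is large.

## 4 Conclusion

We have determined the leading-order widths that a mechanism can offer to analysts with a fixed number of rounds while remaining valid for everyone. Guess and Check, with a recycled holdout and a check based on the running maximum, is optimal among all mechanisms, and (1) prescribes its splits. It remains open to find the exact cost when $r$ grows quickly with $k$, or when coverage is required only against efficient analysts.

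## References

- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- A. Blum, M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015a.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015b.
- A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
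- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
- S. Mutreja, J. Shafer. PAC verification of statistical algorithms. *COLT*, 2023.
- P. Nakkiran, J. Błasiok. The Generic Holdout: Preventing false-discoveries in adaptive data science. arXiv:1809.05596, 2018.
- M. Ngo, M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.
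- R. Rogers, A. Roth, A. Smith, N. Srebro, O. Thakkar, B. Woodworth. Guaranteed validity for empirical approaches to adaptive data analysis. *AISTATS*, 2020. arXiv:1906.09231.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- Y.-X. Wang, J. Lei, S. E. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287, 2016.

## A Additional Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\hat u=u/|u|$, and TV for total variation distance. We use the inequalities of Hoeffding (also for sampling without replacement), Bernstein, McDiarmid and Pinsker. We also use Gaussian concentration and the Gaussian Poincaré inequality. See Hoeffding (1963) and Boucheron et al. (2013).

A random variable $y$ has *variance proxy* $s$ if $\mathbb Ee^{ty}\le e^{st^2/2}$ for all real $t$. Averaging over $t\sim N(0,\alpha)$ then gives
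$$\mathbb Ee^{\alpha y^2/2}\le(1-\alpha s)^{-1/2}\qquad(0\le\alpha s<1).\tag{2}$$

**Lemma A.1.** *Let $w\notin\mathcal W_r(h)$. Then $w\notin\mathcal W_r(h')$ for all $h'$ near $h$. Moreover, one of the following holds:*

1. *$w_1^2h<4$.*
2. *$r\ge2$, the equation $w_1^2g(1-g/h)=1$ has a smallest root $g^*\in(0,h/2]$, and $(w_2,\dots,w_r)\notin\mathcal W_{r-1}(h-g^*)$.*

*Proof.* Constraint (1) forces both $h_j$ and $h_{j-1}-h_j$ to be at least $1/w_j^2$. By compactness, the set of $h$ with $w\in\mathcal W_r(h)$ is therefore closed.

With $g=h-h_1$, the first constraint reads $w_1^2g(1-g/h)\ge1$. If $w_1^2h\ge4$, it is satisfied by $g=g^*$. The remaining constraints must then be infeasible starting from $h_1=h-g^*$. ∎

**Lemma A.2.** *Let $\psi\in\mathbb R^d$ have mean zero and finite second moment, and let $N\sim N(0,I)$ be independent of it. Then*
$$\mathrm{KL}(\lambda\psi+N\,\|\,N)=\frac12\int_0^{\lambda^2}\mathbb E\left|\mathbb E[\psi\mid\sqrt x\,\psi+N]\right|^2dx.$$

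*Proof.* The left side equals $\frac12\lambda^2\mathbb E|\psi|^2-I(\psi;\lambda\psi+N)$. The formula of Guo et al. (2005) states that
$$I(\psi;\lambda\psi+N)=\frac12\int_0^{\lambda^2}\mathbb E\left|\psi-\mathbb E[\psi\mid\sqrt x\,\psi+N]\right|^2dx.$$
Subtract, using orthogonality of conditional expectation. ∎

The next lemma shows how choosing a direction as a function of a Gaussian vector removes a prescribed amount of precision.

**Lemma A.3.** *Fix $h,\gamma>0$ and $\eta\in(0,1)$. Let $x\sim N(V,I/h)$ in $\mathbb R^b$, where*
$$\gamma\left(|V|^2/b+1/h\right)\le1-\eta.$$
*Given $x$, draw $v\in\{\pm1\}^b$ with probability proportional to $\exp(\gamma\langle\hat v,x\rangle^2/2)$, and let $y=\langle\hat v,x\rangle$. Then the law of $(v,y)$ is within TV distance $O(b^{-1/2})$ of a law $Q$ such that:*

- *given $v$, the variable $y$ is Gaussian with variance $1/(h-\gamma)$;*
- *$\mathbb E_Qe^{\eta\gamma y^2/2}\le1/\eta$.*

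*The implied constant depends only on $h,\gamma,\eta$.*

*Proof.* Let $P_0$ be the law under which $v$ is uniform and independent of $x$. Expectations below are under $P_0$. Put $F(x)=\mathbb E_ve^{\gamma y^2/2}\ge1$.

Under $P_0$, the variable $y$ has variance proxy $|V|^2/b+1/h$. By Jensen's inequality and (2),
$$\mathbb EF^{1+\eta}\le\mathbb Ee^{(1+\eta)\gamma y^2/2}\le1/\eta.\tag{3}$$

The true law of $(x,v)$ has density $e^{\gamma y^2/2}/F(x)$ with respect to $P_0$. Let $Q$ have density $e^{\gamma y^2/2}/\mathbb EF$. Given $v$, this multiplies a Gaussian density for $y$ of precision $h$ by $e^{\gamma y^2/2}$, leaving precision $h-\gamma$. The moment bound follows from (3). The TV distance between the two laws is at most $\mathbb E|F-\mathbb EF|$, which we now bound.

Let $\mathbb B=\{x:\gamma|x|^2/b\le1-\eta/2\}$. By Gaussian concentration, $\Pr[x\notin\mathbb B]=e^{-\Omega(b)}$. For fixed $x\in\mathbb B$, the variable $y$ has variance proxy $|x|^2/b$. So (2) shows that $F(x)=O(1)$ and that $ye^{\gamma y^2/2}$ has bounded $L^{1+\eta/4}$ norm.

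For a unit vector $e$, each fixed $L^p$ norm of $\langle\hat v,e\rangle$ is $O(b^{-1/2})$. Hölder's inequality therefore gives
$$|\langle\nabla F(x),e\rangle|=\gamma\left|\mathbb E_v\big[\langle\hat v,e\rangle\,y\exp(\gamma y^2/2)\big]\right|=O(b^{-1/2})\qquad(x\in\mathbb B).$$
Let $\tilde F$ be $F$ composed with projection onto $\mathbb B$. It is bounded and $O(b^{-1/2})$-Lipschitz, so its variance is $O(1/b)$ by the Poincaré inequality. By (3) and Hölder's inequality, $\mathbb E|F-\tilde F|=e^{-\Omega(b)}$. Hence $\mathbb E|F-\mathbb EF|=O(b^{-1/2})$. ∎

## B Proofs

### B.1 Proof of Theorem 2.1

We first prove the bound for a Gaussian game. Fix a sequence $m=m(k)=\Theta(k)$.

An *instance of dimension $d$ and precision $h$* is a random pair $(\theta,Z)$ such that, given $Z$,
$$\theta\sim N(Y,I_d/h),\qquad\text{where }Y=Y(Z)\text{ satisfies }\|Y\|_\infty\le L.$$
A *responder* sees $Z$. It receives up to $r$ groups of $m$ queries $u\in\{\pm1\}^d$, one query at a time, and replies to each with a real number or $\bot$. It may be randomized and may keep state. A real reply $a$ in group $j$ is *wrong* if $|a-\langle\hat u,\theta\rangle|>w_j\sqrt{2L}$.

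An analyst sees $\theta$ and the replies. She is *batched* if she fixes each group before seeing any reply in that group.

Let $d_r=\lceil L\rceil^{5\cdot4^r}$. Note that $d_r\ge L^{20}$, $d_r=k^{o(1)}$ and $d_{r+1}=d_r^4$.

**Proposition B.1.** *Fix $r$, $h$ and $w\notin\mathcal W_r(h)$. For every instance of dimension $d_r$ and precision $h$, and every responder, there are an analyst $\mathcal A$ and a batched analyst $\mathcal B$ such that*
$$2\Pr_{\mathcal A}[\text{some reply is wrong}]+\Pr_{\mathcal B}[\text{some reply is }\bot]\ge1-o(1).$$
*The error term is uniform over instances and responders.*

*Proof.* We use induction on $r$, and write $d=d_r$. First choose constants $\delta,g_0>0$, with $\bar h=h+2\delta$, according to the two cases of Lemma A.1.

- In case 1, take $\delta$ so small that $w_1^2\bar h<4$, and let $g_0=2\bar h$.
- In case 2, take $\gamma<g_0<g^*$ with $\gamma$ close to $g^*$. Then take $\delta$ so small that $(w_2,\dots,w_r)\notin\mathcal W_{r-1}(\bar h-\gamma)$ and $w_1^2g_0(1-g_0/\bar h)<1$.

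In both cases there are constants $\tilde w>w_1$ and $\varepsilon\in(0,1/4)$ such that
$$\tilde w^2g(1-g/\bar h)\le1-2\varepsilon\qquad\text{for all }0<g\le g_0.\tag{4}$$

**Step 1: an uninformative reply.** Enlarge the probability space so that $\theta=Y+W_1+W_2$. Here $Z,W_1,W_2$ are independent, and $W_1,W_2$ are centered Gaussian vectors with covariances $(\frac1h-\frac1{h+\delta})I$ and $\frac1{h+\delta}I$. Let $S=Y+W_1$. This variable is used only in the analysis. The capacity bound for a Gaussian channel gives
$$I(S;Z)\le\tfrac d2\ln(1+O(L^2))=k^{o(1)}.$$

The first group of $\mathcal B$ consists of independent uniform queries $u_1,\dots,u_m$. Let $a_i$ be the replies, and let $\Pi_i$ be the transcript of the first $i$ queries and replies. By the chain rule and data processing,
$$\sum_{i\le m}I(S;a_i\mid\Pi_{i-1},u_i)=I(S;\Pi_m)\le k^{o(1)}.$$
Fix an index $t$ whose term is at most $k^{-1+o(1)}$, and write $\Pi=\Pi_{t-1}$.

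Let $K(\cdot\mid S,\Pi,u)$ be the law of $a_t$ given $S$, $\Pi$ and $u_t=u$. Let $\bar K(\cdot\mid\Pi,u)$ be its law given only $\Pi$ and $u_t=u$. Call $(S,\Pi,u)$ *exceptional* if these laws are at TV distance more than $1/L$. By the inequalities of Pinsker and Markov,
$$\Pr[(S,\Pi,u_t)\text{ is exceptional}]\le k^{-1+o(1)}.\tag{5}$$

The vector $\theta-S=W_2$ is independent of $Z$, $S$, $\Pi$ and the responder's coins, jointly. This has the following consequence.

> $(*)$ Suppose the $t$-th query $u$ is computed from $\theta$, $\Pi$ and independent randomness. Conditionally on all of these and on $S$, the reply has law $K(\cdot\mid S,\Pi,u)$.

**Step 2: a public estimate.** Both analysts ask $u_1,\dots,u_{t-1}$. They also privately generate $\xi_x=x\theta+B_x$ for $0\le x\le\delta$, where $B$ is an independent Brownian motion in $\mathbb R^d$.

The process $G_x=\mathbb E[\theta\mid\Pi,\xi_{[0,x]}]$ is a martingale, and $\mathbb E|\theta|^2=O(L^2d)$. Let $\Delta=d^{-1/3}$. The interval $[0,\delta]$ contains $\Omega(1/\Delta)$ disjoint intervals of length $2\Delta$. By orthogonality of martingale increments, there is a deterministic $s\in[\Delta,\delta-\Delta]$ with
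$$\mathbb E|G_s-G_{s-\Delta}|^2+\mathbb E|G_{s+\Delta}-G_s|^2=O(L^2d^{2/3}).\tag{6}$$
Let $\mathcal F$ denote the information $(\Pi,\xi_{[0,s]})$, and put
$$G=G_s,\qquad\psi=\theta-G,\qquad\kappa=\frac1d\left|\frac{\xi_s-\xi_{s-\Delta}}\Delta-G_{s-\Delta}\right|^2-\frac1\Delta.$$

The number $\kappa$ is determined by $\mathcal F$, and it estimates $|\psi|^2/d$. To see this, let $\psi^-=\theta-G_{s-\Delta}$. For a standard Gaussian vector $N^-$ independent of $\psi^-$,
$$\kappa=\frac{|\psi^-|^2}d+\frac{2\langle\psi^-,N^-\rangle}{d\sqrt\Delta}+\frac{|N^-|^2-d}{d\Delta}.$$
The last two terms have $L^2$ norms $O(Ld^{-1/3})$ and $O(d^{-1/6})$. By (6) and Cauchy–Schwarz, $\mathbb E\big||\psi^-|^2-|\psi|^2\big|/d=O(L^2d^{-1/6})$. All three bounds are $o(1)$.

Let $\mathcal V$ denote the larger collection consisting of $Z$, the responder's coins, $S$, $\Pi$ and $\xi_{[0,\delta]}$. By Gaussian conjugacy, given $\mathcal V$,
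$$\psi\sim N(V,I/\bar h),\qquad V=\frac{(h+\delta)S+\xi_\delta}{\bar h}-G.\tag{7}$$

We have $\|G\|_\infty\le L+\mathbb E[\|\theta-Y\|_\infty\mid\mathcal F]$. Both $\|\theta-Y\|_\infty$ and $\|\psi-V\|_\infty$ have expectation $O(\sqrt{\ln d})=o(L)$. Combining these facts with (7) and Chebyshev's inequality, we get, with probability $1-o(1)$,
$$\|\psi\|_\infty,\|V\|_\infty\le3L,\qquad\frac{|\psi|^2}d=\kappa+o(1),\qquad\frac{|V|^2}d=\kappa-\frac1{\bar h}+o(1).\tag{8}$$

The analysts now branch on the event $E=\{\kappa\ge1/g_0\}$, which is determined by $\mathcal F$.

**Step 3: on $E$, forcing a wrong reply.** On $E$, the analyst $\mathcal B$ finishes her first group and stops. The analyst $\mathcal A$ sets
$$c=\sqrt{2/\pi},\qquad\mu=\max\{\tilde w,\sqrt{\kappa/2}\},\qquad\lambda=\frac{\mu\sqrt{2L}}{c\kappa\sqrt d}.$$
On $E$ we have $\mu/\kappa=O(1)$, so $\lambda^2=O(L/d)$. She draws a fresh $N\sim N(0,I)$ and a uniform sign $\chi$. Her $t$-th query is
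$$u=\chi z,\qquad\text{where }z=\operatorname{sign}(\lambda\psi+N)\text{ coordinatewise}.$$
We establish three properties of this query on $E$.

*(a) It is biased.* Given $\theta$ and $\mathcal F$, the $z_i$ are independent with means $c\lambda\psi_i(1+O(\lambda^2\psi_i^2))$. By (8), $\langle\hat z,\psi\rangle$ has conditional mean $(1+o(1))\mu\sqrt{2L}$. Its conditional variance is at most $|\psi|^2/d=O(\mu^2)$. So, except with probability $o(1)$,
$$\chi\langle\hat u,\psi\rangle=\langle\hat z,\psi\rangle>w_1\sqrt{2L}.\tag{9}$$

*(b) It is not exceptional.* By (7), given $\mathcal V$ and $\chi$, the $z_i$ are independent with means $\nu_i$ satisfying $|\nu_i|\le c\lambda|V_i|$. By (8), $\|\nu\|_\infty=o(1)$ and
$$\frac{|\nu|^2}2\le\frac{\mu^2(\kappa-1/\bar h+o(1))}{\kappa^2}\,L\le(1-2\varepsilon+o(1))L.$$
When $\mu=\tilde w$, the last inequality is (4) with $g=1/\kappa$. When $\mu^2=\kappa/2$, it holds because $1/2\le1-2\varepsilon$.

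The conditional log-likelihood ratio of $u$ against a uniform query is $\sum_i\ln(1+z_i\nu_i)$. It has mean $(1+o(1))|\nu|^2/2$ and variance $O(|\nu|^2)=O(L)$. The likelihood ratio therefore exceeds $k^{1-\varepsilon}$ with probability $o(1)$. Since $\mathcal V$ determines $(S,\Pi)$, (5) gives
$$\Pr_{\mathcal A}[E,\ (S,\Pi,u)\text{ is exceptional}]\le k^{1-\varepsilon}k^{-1+o(1)}+o(1)=o(1).$$

*(c) It hides the sign $\chi$.* Apply Lemma A.2 conditionally on $\mathcal F$. Observing $\sqrt x\,\psi+N$ is equivalent to running $\xi$ for additional time $x$, and $\lambda^2\le\Delta$ for large $k$. So the conditional KL divergence of $\lambda\psi+N$ from $N$ is at most
$$\tfrac12\lambda^2\,\mathbb E\big[|G_{s+\Delta}-G_s|^2\mid\mathcal F\big].$$
By (6), the expectation of this on $E$ is $O(L^3d^{-1/3})=o(1)$. Apply Pinsker's inequality and take signs. On $E$, the law of $(\mathcal F,\chi,u)$ is then within TV distance $o(1)$ of the law in which $\chi$ and $u$ are uniform, independent of each other and of $\mathcal F$.

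Now we combine the three properties. By $(*)$ and (b), we may replace the reply $a$ to $\mathcal A$'s query by a draw from $\bar K(\cdot\mid\Pi,u)$, at TV cost $o(1)$. By $(*)$ and (5), the same is true of the reply $a_t$ to $\mathcal B$. By (c), the law of $(\mathcal F,u,a,\chi)$ on $E$ is thus within $o(1)$ of the law of $(\mathcal F,u_t,a_t)$ under $\mathcal B$, joined with an independent uniform sign. Hence
$$\Pr_{\mathcal A}\big[E,\ a\ne\bot,\ \chi(a-\langle\hat u,G\rangle)\le0\big]\ge\tfrac12\Pr_{\mathcal B}[E,\ a_t\ne\bot]-o(1).$$
On the event on the left, (9) implies
$$\chi(\langle\hat u,\theta\rangle-a)=\chi\langle\hat u,\psi\rangle-\chi(a-\langle\hat u,G\rangle)>w_1\sqrt{2L},$$
so the reply is wrong. We conclude that
$$2\Pr_{\mathcal A}[E,\text{ some reply is wrong}]+\Pr_{\mathcal B}[E,\text{ some reply is }\bot]\ge\Pr[E]-o(1).\tag{10}$$

In case 1, (8) gives $\kappa\ge1/\bar h-o(1)>1/g_0$ with probability $1-o(1)$. Then $\Pr[E]=1-o(1)$, and (10) finishes the proof. This includes the base case $r=1$. From now on, assume case 2.

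**Step 4: on $E^c$, reducing the precision.** On $E^c$, both analysts complete the first group with $u_t,\dots,u_m$. They choose a uniformly random partition of $[d]$ into $d'=d_{r-1}$ blocks of size $b=(d')^3$. Add these queries, their replies and the partition to $\mathcal V$. This does not affect (7). Write $\psi^{(\ell)}$ and $V^{(\ell)}$ for the restrictions to block $\ell$.

Fix $0<\eta<1-\gamma/g_0$. Apply (8) and Hoeffding's inequality for sampling without replacement to the numbers $V_i^2\in[0,9L^2]$. Outside an event of probability $o(1)$ determined by $\mathcal V$, on $E^c$ every block satisfies
$$\gamma\left(|V^{(\ell)}|^2/b+1/\bar h\right)\le1-\eta.$$
Independently for each block, the analysts draw $v^{(\ell)}\in\{\pm1\}^b$ with probability proportional to $\exp(\gamma\langle\hat v^{(\ell)},\psi^{(\ell)}\rangle^2/2)$. Define
$$\theta'_\ell=\langle\hat v^{(\ell)},\psi^{(\ell)}\rangle,\qquad Z'=(\mathcal V,v^{(1)},\dots,v^{(d')}).$$

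Given $\mathcal V$, the blocks are independent, so Lemma A.3 applies to each. At TV cost $O(d'/\sqrt b)+o(1)=o(1)$, we may therefore assume that on $E^c$,
$$\theta'\mid Z'\sim N\big(Y',I/(\bar h-\gamma)\big)$$
for some $Y'=Y'(Z')$. By the moment bound in that lemma and Jensen's inequality, $\|Y'\|_\infty>L$ has probability at most $d'e^{-\Omega(L^2)}+o(1)=o(1)$. Reset $Y'$ to zero on that event. After these changes, $(\theta',Z')$ conditioned on $E^c$ is an instance of dimension $d'$ and precision $\bar h-\gamma$. (If $\Pr[E^c]=0$, then (10) already suffices.)

Given $u'\in\{\pm1\}^{d'}$, let $u\in\{\pm1\}^d$ equal $u'_\ell v^{(\ell)}$ on block $\ell$. Then
$$\langle\hat u,\theta\rangle=\langle\hat u,G\rangle+\langle\hat u',\theta'\rangle.$$
Define a responder for the new instance as follows. It resumes the original responder, whose state is determined by $Z'$. On query $u'$ it submits $u$, and it subtracts $\langle\hat u,G\rangle$ from any real reply. With widths $(w_2,\dots,w_r)$, its reply is wrong, or is $\bot$, exactly when the original reply is.

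The induction hypothesis supplies analysts $\mathcal A'$ and $\mathcal B'$ for this game. Our analysts know $\theta'$, $G$ and the $v^{(\ell)}$, so they can simulate $\mathcal A'$ and $\mathcal B'$, respectively, in groups $2,\dots,r$. The resulting $\mathcal B$ is batched. This proves (10) with $E^c$ in place of $E$. Adding the two inequalities completes the induction. ∎

**Proof of Theorem 2.1.** By Lemma A.1, choose $\alpha>0$ with $w\notin\mathcal W_r(1+\alpha)$. Let $d=d_r$ and $m=\lfloor k/r\rfloor$, and identify $[d]\times\{\pm1\}$ with a subset of $\mathcal X$. Draw $\theta$ from $N(0,I/\alpha)$ conditioned on the cube $\|\theta\|_\infty\le2L$. Define
$$\mathcal D_\theta(i,y)=\frac{1+y\theta_i\sqrt{d/n}}{2d},\qquad\phi_u(i,y)=\frac{1+u_iy}2.$$
Then
$$\phi_u(\mathcal D_\theta)=\frac12+\frac{\langle\hat u,\theta\rangle}{2\sqrt n}.$$

Let $X\sim\mathcal D_\theta^n$. Let $N_i$ be the number of samples with first coordinate $i$, and let $U_i$ be $\sqrt{d/n}$ times the sum of their signs. Expanding $\ln(1+x)$, the log-likelihood is, up to a term not depending on $\theta$,
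$$\langle U,\theta\rangle-\frac{|\theta|^2}2+O\left(L^2\sum_i\left|\frac{N_id}n-1\right|+\frac{L^3d^{3/2}}{\sqrt n}\right),$$
uniformly on the cube. The sum has expectation at most $d^{3/2}/\sqrt n$. Since $n\ge d^4$ and $d\ge L^{20}$, the error term is $o(1)$ with probability $1-o(1)$.

Given $\theta$, the variable $U_i$ has mean $\theta_i$ and variance at most one, and is a sum of independent terms bounded by one. By Bernstein's inequality and the Gaussian tails of the prior, $\|U\|_\infty\le L$ with probability $1-o(1)$. In that case $N(U/(1+\alpha),I/(1+\alpha))$ gives the cube mass $1-o(1)$.

On the intersection of these two events, the posterior of $\theta$ is within TV distance $o(1)$ of this Gaussian. Hence $(\theta,X)$ is within TV distance $o(1)$ of an instance of precision $1+\alpha$.

Turn $\mathcal M$ into a responder. On query $u$ in group $j$, ask $\phi_u$ and receive $(a,\tau)$. Reply $2\sqrt n\,(a-\frac12)$ if $\tau\le w_j\tau_0$, and reply $\bot$ otherwise. Since $2\sqrt n\,\tau_0=\sqrt{2L}$, a wrong reply comes from an incorrect answer, and a reply of $\bot$ comes from an answer that is too wide.

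Take $\mathcal A$ and $\mathcal B$ from Proposition B.1. For each fixed $\theta$, they are an ordinary analyst and an $r$-round analyst, respectively. Averaging over $\theta$ gives $2\beta_{\rm err}+\beta_{\rm wide}\ge1-o(1)$. ∎

### B.2 Proof of Lemma 3.1

Write $p=p_{T,\sigma}$. Let $\tilde R_t$ be $R_t$ clipped to $[T,T+\sigma]$, so that $p(\tilde R_t)=p(R_t)$. Let $m_t=\mathbb E\tilde R_t$. Both $\tilde R_t$ and $m_t$ are nondecreasing in $t$. Changing one sample changes $\tilde R_t$ by at most $1/N$, so McDiarmid's inequality gives
$$\Pr[|\tilde R_t-m_t|>\zeta]\le2e^{-2N\zeta^2}.$$

Group the indices by the value of $\lfloor(m_t-T)/\zeta\rfloor$. There are at most $\sigma/\zeta+1$ groups, and each is an interval. Let $\mathcal G$ be the event that $|\tilde R_t-m_t|\le\zeta$ at the first and last index of every group. A union bound gives the stated probability. On $\mathcal G$, monotonicity gives $|\tilde R_t-m_t|\le2\zeta$ for every $t$.

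The function $\ln p$ is $(2L/\sigma)$-Lipschitz. So on $\mathcal G$, with $\Gamma=k^{4\zeta/\sigma}$,
$$p(m_t)/\Gamma\le p(R_t)\le\Gamma p(m_t)\qquad\text{for all }t.$$
Let $q$ be the law of the first head among independent coins of biases $p(m_t)/\Gamma$. For $H\in\mathcal G$ and finite $t$,
$$\Pr[f=t\mid H]=p(R_t)\prod_{i<t}(1-p(R_i))\le\Gamma p(m_t)\prod_{i<t}\left(1-\frac{p(m_i)}\Gamma\right)=\Gamma^2q(t).$$
The same comparison of products gives $\Pr[f=\infty\mid H]\le q(\infty)$. ∎

### B.3 Proof of Theorem 3.2

Fix $\mathcal D$ and the coins of the analyst and of $\mathcal M_g$. All bounds below are uniform in these choices. Let $f_j$ be the index of the query at which phase $j$ fails, with $f_j=\infty$ if it never does.

The tuple $\Lambda_j=(X_1,\dots,X_j,f_1,\dots,f_{j-1})$ determines the sequence of queries and guesses that phase $j$ would process if it never failed. Call this its *failure-free sequence*. It is empty if the phase never starts.

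**Claim.** *For each $j\le r$ there is a law $Q_j$ for $(X,f_1,\dots,f_{j-1})$ such that:*

- *under $Q_j$, the tuple $H_{j-1}=(H_j,X_j)$ is i.i.d. from $\mathcal D$ and independent of $(X_1,\dots,X_{j-1},f_1,\dots,f_{j-1})$;*
- *every event $A$ determined by $(X,f_1,\dots,f_{j-1})$ satisfies*
$$\Pr[A]\le C_jQ_j(A)+o(1),\qquad\text{where }\ln C_j=O\big(L^{1-3^{-(j-1)}}\big).\tag{11}$$

*Proof of the claim.* For $j=1$, take the true law and $C_1=1$. Given $Q_j$, let $\tilde Q$ extend it by drawing $f_j$ from its true conditional law given $(X,f_1,\dots,f_{j-1})$. Inequality (11) extends to $[0,1]$-valued functions by integrating over level sets. So $\Pr[A]\le C_j\tilde Q(A)+o(1)$ for events that also involve $f_j$.

Under $Q_j$, the holdout $H_j$ is independent of $\Lambda_j$. Conditionally on $\Lambda_j$, apply Lemma 3.1 to the failure-free sequence with $\zeta=\sigma L^{-3^{-j}}$. Define $Q_{j+1}$ by extending $Q_j$ with $f_j\sim q(\cdot\mid\Lambda_j)$. This law has the required independence. Since $n_j\sigma^2=\Theta(L)$, the lemma gives
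$$\tilde Q(A)\le\exp\big(8L^{1-3^{-j}}\big)\,Q_{j+1}(A)+\exp\big(-\Omega(L^{1-2\cdot3^{-j}})\big).$$
The last term is still $o(1)$ after multiplication by $C_j$, because $\ln C_j=O(L^{1-3\cdot3^{-j}})$. This proves the claim.

In particular $C_j=k^{o(1)}$. Any event of $Q_j$-probability $k^{-\Omega(1)}$ therefore has true probability $o(1)$.

**Coverage.** Consider the first pair $(\phi,a)$ in the failure-free sequence of phase $j$ with $|a-\phi(\mathcal D)|>T_j+2\sigma$, if there is one. This pair is determined by $\Lambda_j$. If the phase releases any incorrect answer, it releases this one.

Releasing it requires $|a-\phi(H_j)|<T_j+\sigma$, and hence $|\phi(H_j)-\phi(\mathcal D)|>\sigma$. Under $Q_j$, that event has probability at most $2e^{-2n_j\sigma^2}=k^{-\Omega(1)}$. Applying (11) and summing over the $r$ phases gives coverage $1-o(1)$.

**Widths.** Now take an $r$-round analyst and empirical guesses. Consider the round during which phase $j$ starts. Its queries were fixed before any answer from phase $j$ was released. They are therefore determined by $(X_1,\dots,X_{j-1},f_1,\dots,f_{j-1})$, and under $Q_j$ they are independent of $(H_j,X_j)$. For each such query, Hoeffding's inequality and (1) give
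$$Q_j\big(|\phi(X_j)-\phi(H_j)|>T_j\big)\le2\exp\left(-\frac{2T_j^2}{\frac1{n_{j-1}-n_j}+\frac1{n_j}}\right)\le2k^{-(1+\varepsilon/w_j)^2+o(1)}.$$

By a union bound and (11), with probability $1-o(1)$ every phase $j$ has $R\le T_j$ throughout the round in which it starts. The algorithm tosses at most $k+r$ coins, so with probability $1-o(1)$ no coin of bias $k^{-2}$ comes up heads. On these events, no phase fails during the round in which it starts.

By induction, phase $j$ starts no earlier than round $j$, and phase $r$ never fails. Every query in round $i$ is thus answered in some phase $j\le i$, with width $(w_j+3\varepsilon)\tau_0\le(w_i+3\varepsilon)\tau_0$. ∎

### B.4 Proof of Corollary 3.3

For equal widths $w$, put $y_j=w^2h_j$. Then (1) says that $y_j>1$ and
$$y_{j-1}\ge\frac{y_j^2}{y_j-1}.$$
On $(1,\infty)$, the function $y^2/(y-1)$ has minimum $4$ at $y=2$, and it increases on $[2,\infty)$. So $(w,\dots,w)\in\mathcal W_r$ exactly when $w^2=y_0\ge s_r$.

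Fix $\eta\in(0,1)$. With $n=\lceil(s_r+\eta)L/(2\tau^2)\rceil$, Theorem 3.2 with $w_j=\sqrt{s_r}$ and small $\varepsilon$ certifies width $\tau$ for large $k$.

Conversely, suppose width $\tau$ is certified with at most $n=\lfloor(s_r-\eta)L/(2\tau^2)\rfloor$ samples. By ignoring extra samples, we may assume the mechanism has exactly $n$. Then $\tau\le\sqrt{s_r-\eta}\,\tau_0$, and $n\ge\tau^{-2}\ge d_r^4$ for large $k$. This contradicts Theorem 2.1. Letting $\eta\to0$ gives the formula for $n^*$.

Finally, $s_{r+1}=s_r+1+1/(s_r-1)$, so
$$s_r=r+3+\sum_{j<r}\frac1{s_j-1}.$$
Since $s_j\ge j+3$, this gives $s_r\le r+\ln r+O(1)$. Substituting that upper bound into the sum gives the matching lower bound, because $\sum_j(\ln j)/j^2$ converges. ∎
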